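# RL for Latent MDPs: Hardness at Constant Accuracy and the Role of the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many episodes are needed to learn a latent Markov decision process (LMDP) with $M$ hidden contexts, $S$ states, $A$ actions and horizon $H$. Kwon, Efroni, Caramanis and Mannor proved a lower bound of order $(SA/M)^M$. Their instance puts only a $1/M$ fraction of the largest possible return at stake, and it has more states than contexts. We first show that exponential hardness does not need high accuracy: $(SA/M)^{\Omega(M^{1/3})}$ episodes are necessary even to come within $H/60$ of the optimal return. We then show that it does need many states: every LMDP can be learned to accuracy $\epsilon$ from $(MSAH\log(1/\epsilon))^{O(S)}/\epsilon^2$ episodes, with no separation, rank or reachability assumption. Together with earlier results, this identifies the exponent of $A$ at high accuracy as $\Theta(\min\{M,S\})$.

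## 1 Introduction

In many reinforcement learning (RL) problems, an unobserved attribute of a user, patient or task stays fixed during an episode. An LMDP models this by drawing one of $M$ MDPs at the start of each episode and hiding the draw from the agent.

Kwon, Efroni, Caramanis and Mannor [1] showed that finding an $\epsilon$-optimal policy can take $\Omega((SA/M)^M/\epsilon^2)$ episodes. An upper bound with exponent $O(M)$ was obtained later [2]. These results are commonly read as saying that LMDPs with many contexts are intractable without further assumptions.

Two features of the hard instance limit this reading. First, the optimal policy gains in just one of $M$ equally likely contexts. Even if that gain is paid at every remaining step, all policies are $(H/M)$-optimal. For accuracy $H/100$, the construction can use only a constant number of contexts and gives a polynomial bound. Second, the instance spends a new state on each context, so it requires $S>M$. It does not settle the case of a large population acting on a small state space.

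**Main Results.** These observations raise a question.

> *Does exponential hardness survive when the accuracy is coarse, or when the state space is small?*

The two cases have opposite answers.

- **Coarse accuracy is still hard.** There are LMDPs with optimal value at least $H/30$ on which a learner with $(SA/M)^{cM^{1/3}}$ episodes obtains expected value at most $H/500$, for an absolute constant $c>0$ (Theorem 3.1). With a smaller power of $M$ in the exponent, these two values can be made $0.99H$ and $0.01H$ (Corollary 3.2).
- **Few states make the problem easy.** For fixed $S$, the sample complexity is polynomial in $M$, $A$ and $H$, with rate $\epsilon^{-2}$ up to logarithms (Theorem 3.3). When $M\gg S$, this replaces the exponent $O(M)$ of [2] by $O(S)$. The new exponent of $A$ is optimal up to a constant factor (Corollary 3.4).

We do not claim that the exponent $M^{1/3}$ is optimal. Our upper bound concerns episodes and not running time.

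### 1.1 Related Work

**Lower Bounds for LMDPs.** Chen, Daskalakis, Golowich and Rakhlin [3] extend the lower bound of [1] to separated LMDPs with short horizons. Their accuracy also shrinks as the exponent grows: their $\Omega(A^{H-2})$ bound is for accuracy $1/(4H)$, with returns in $[0,1]$. For LMDPs with shared transitions, [4] proves a bound of $(SA)^{\Omega(\sqrt M)}/\epsilon^2$ for small $\epsilon$. We know of no earlier bound that is exponential in a power of $M$ at constant normalized accuracy.

**Upper Bounds for LMDPs.** Polynomial guarantees are known when the context is revealed in hindsight [1, 6], and under separation with a long enough horizon [1, 3]. The closest result without assumptions is [2]. Even for one state, the bound of [5] has exponent $\min\{H,2M-1\}$.

**Sources of the Techniques.** Our lower bound adapts a device of [1], in which one context stands in for another that has dropped out. It combines this with moment matching, which appears in the LMDP lower bounds of [3, 4]. The use of Chebyshev polynomials for such cancellations is classical [7, 8].

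Our algorithm splices stored policies, as in [2]. Its analysis uses barycentric spanners [9], which [10] applied to low-rank sequence models. Measuring a Gram matrix through repeated observations of one latent component is standard [5, 11]. The additional step here is to obtain these repetitions from the cycles that every long trajectory contains.

## 2 Preliminaries

### 2.1 Problem Setup: Latent MDPs

We use the model of [1].

**Definition 1 (LMDP).** An LMDP $\mathcal M$ consists of mixing weights $w_1,\dots,w_M$ and $M$ MDPs, called contexts, on common sets of $S$ states and $A\ge2$ actions. Context $m$ has an initial law $\nu_m$, transitions $T_m(s'|s,a)$, and reward laws $R_m(r|s,a)$ on $\{0,1\}$. These do not depend on the time step. Each episode draws a hidden $m\sim w$, and the agent observes $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$.

Policies may be randomized and history-dependent. We write $\mathbb P^\pi_{\mathcal M}$ for the law of the trajectory, $V^\pi_{\mathcal M}\in[0,H]$ for the expected total reward, and $V^*_{\mathcal M}=\max_\pi V^\pi_{\mathcal M}$. A policy is $\epsilon$-optimal if $V^\pi_{\mathcal M}\ge V^*_{\mathcal M}-\epsilon$. The regret of the policies $\pi_1,\dots,\pi_K$ is $\sum_i(V^*_{\mathcal M}-V^{\pi_i}_{\mathcal M})$.

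### 2.2 Notation

The true LMDP is $\mathcal M^*$. An *edge* is a tuple $e=(s,a,r,s')$, and $P_m(e)=T_m(s'|s,a)R_m(r|s,a)$. A *path* $\sigma$ of *type* $(s,s',t)$ is a sequence of $t$ consecutive edges from $s$ to $s'$.

We let $P_m(\sigma)$ be the product of its edge probabilities. We let $\pi(\sigma)$ be the product of the probabilities that $\pi$, started afresh at $s$, assigns to its actions. For a function $F$ on paths, put
$$\pi_{s,t}[F]=\sum_{\sigma\text{ from }s,\ \text{length }t}\pi(\sigma)F(\sigma).$$

## 3 Main Results

We first strengthen the lower bound to constant accuracy. We then show that it cannot be extended to small state spaces.

### 3.1 Fundamental Limits at Constant Accuracy

**Theorem 3.1 (Lower Bound).** *There is an absolute constant $C$ with the following property. Let $k\ge2$ be an integer, and suppose*
$$M\ge Ck^3,\qquad S\ge Ck^2,\qquad H\ge Ck^2\lceil\log_AS\rceil,\qquad 1\le K\le\Big(\frac{SA}{Ck^3}\Big)^k .$$
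*For every algorithm that plays $K$ episodes and returns a policy $\hat\pi$, there is an LMDP $\mathcal M$ with $M$ equally likely contexts such that*
$$V^*_{\mathcal M}\ge \frac H{30}\qquad\text{and}\qquad \mathbb E\,V^{\hat\pi}_{\mathcal M}\le\frac H{500}.$$
*The rewards are deterministic, known, and shared by all contexts.*

Taking $k=\lfloor(M/C)^{1/3}\rfloor$ gives the bound $(SA/M)^{\Omega(M^{1/3})}$. By Markov's inequality, $\hat\pi$ is $(H/60)$-optimal with probability at most $0.12$.

The theorem also applies to an online algorithm that returns one of its $K$ policies uniformly at random. Hence the worst-case expected regret is at least $HK/32$ for exponentially many episodes. This is a constant fraction of the largest possible regret.

The constants can be pushed to their limits at the cost of more contexts.

**Corollary 3.2.** *For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. Suppose $M\ge(C_\gamma k)^{C_\gamma}$, and the other hypotheses of Theorem 3.1 hold with $C_\gamma$ in place of $C$. Then for every algorithm, some LMDP with at most $M$ contexts has $V^*_{\mathcal M}\ge(1-\gamma)H$ and $\mathbb E\,V^{\hat\pi}_{\mathcal M}\le\gamma H$.*

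The instance has $d=\Theta(k^2)$ stages, each with one correct choice. In [1], the reward requires every choice to be correct. Here it accumulates: each correct choice replaces mass of order $1/d$ by contexts that will be rewarded, without changing what the agent sees on the way.

On its own, this would let the agent learn the stages one at a time from the final reward. We therefore add $k$ families of contexts that cancel the gain exactly whenever at most $k$ choices are correct. Their effect saturates, so they barely affect the optimal value. The proofs are in Appendix A.

### 3.2 Learning LMDPs with Few States

**Theorem 3.3 (Upper Bound).** *There is an absolute constant $C$ and an algorithm with the following property. Let $\epsilon,\eta\in(0,1/2)$, and let $\mathcal M^*$ be any LMDP with at most $M$ contexts and unknown weights. The algorithm plays at most*
$$\big(MSAH\log(e/\epsilon)\big)^{CS}\cdot\frac{\log(1/\eta)}{\epsilon^2}$$
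*episodes. With probability at least $1-\eta$, it returns an LMDP $\hat{\mathcal M}$ such that $\|\mathbb P^\pi_{\hat{\mathcal M}}-\mathbb P^\pi_{\mathcal M^*}\|_1\le\epsilon/H$ for every policy $\pi$. In that case, an optimal policy of $\hat{\mathcal M}$ is $\epsilon$-optimal for $\mathcal M^*$.*

The algorithm keeps a library of policies. It fits a model to episodes spliced from $O(S)$ runs of these policies. It then adds any policy whose behavior in the fitted model is poorly approximated by the library.

The main observation concerns a segment from $s$ to $s'$. The agent can play it, walk back to $s$ at random, and play it again in the same context. This measures the mean *square* of an approximation error, so errors in different contexts cannot cancel. The walk back may be impossible. However, if a trajectory contains $2S$ erroneous segments, then two of them lie on cycles through a common state, and two suffice. The full algorithm and its analysis are in Appendix B.

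**Corollary 3.4.** *Fix $M\ge2$, $S\ge3$, $H\ge\min\{M,S\}$ and $0<\epsilon\le1/(2\min\{M,S\})$. As $A\to\infty$, the minimax number of episodes needed to find an $\epsilon$-optimal policy with probability $2/3$, over LMDPs with at most $M$ contexts, is $A^{\Theta(\min\{M,S\})}$.*

*Proof.* The instance in [1, Appendix A.1] has $j$ contexts, $j+1$ states, horizon $j$ and value gap $1/j$, and it requires $\Omega(A^j)$ episodes. Take $j=\min\{M,S-1\}$ and spend any remaining steps in its sink.

Theorem 3.3 gives the upper bound $A^{O(S)}$. For $H>2M$, the main theorem of [2] gives $A^{O(M)}$ when the other parameters are fixed. For $H\le2M$, uniform exploration gives $A^{O(H)}$ (Appendix B.4). ∎

## 4 Conclusion and Future Work

Exponential hardness in LMDPs persists at every fixed normalized accuracy, but it disappears when the number of states is fixed. The remaining gap concerns the exponent at constant accuracy, which lies between $\Omega(M^{1/3})$ and the $O(M)$ of [2].

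**Open Question 1.** For accuracy $H/60$ and large $S$, is the exponent $o(M)$?

It would also be useful to make the algorithm of Theorem 3.3 computationally efficient given a planning oracle.

## Appendix A: The Lower Bound

### A.1 An Extrapolation Lemma

Throughout, $0^0=1$.

**Lemma A.1.** *For $k\ge2$ there are points $y_1,\dots,y_k\in[0,1-1/(4k^2)]$ and nonzero reals $\lambda_1,\dots,\lambda_k$ such that $\sum_l|\lambda_l|\le8/5$ and $\sum_l\lambda_ly_l^j=1$ for $j=0,\dots,k-1$.*

*Proof.* Let $\beta=1/(4k^2)$, and set
$$y_l=\frac{1-\beta}2\Big(1+\cos\frac{(l-1)\pi}{k-1}\Big),\qquad \lambda_l=\prod_{i\ne l}\frac{1-y_i}{y_l-y_i}.$$
Lagrange interpolation gives $\sum_l\lambda_lp(y_l)=p(1)$ for every polynomial $p$ of degree less than $k$. This proves the identities.

The $y_l$ decrease, so $\lambda_l$ has sign $(-1)^{l-1}$. Let $p(y)$ be the Chebyshev polynomial of degree $k-1$ evaluated at $2y/(1-\beta)-1$. Then $p(y_l)=(-1)^{l-1}$, and hence
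$$\sum_l|\lambda_l|=p(1)=\cosh\Big((k-1)\ln\frac{2k+1}{2k-1}\Big)\le\cosh1<\frac85.\qquad∎$$

Fix an integer $d\ge1000k^2$. Put $y_0=1$ and $\lambda_0=-1$. For $l=0,\dots,k$, define
$$\alpha_l=\Big(1-\frac1d\Big)y_l,\qquad u_l=\frac{|\lambda_l|}{d(1-\alpha_l)}.$$
Lemma A.1 gives
$$\sum_{l=0}^k\lambda_l\alpha_l^j=0\quad(0\le j<k),\qquad u_0=1,\qquad\sum_{l\ge1}u_l\le\frac{8k^2}d.\tag{1}$$
In particular, $Z:=\sum_{l=0}^k(u_l+|\lambda_l|)<4$.

### A.2 Construction

Assume $S\ge4d$ and $M\ge2(k+1)(d+1)$.

**States.** There are $d$ stages and three further states, CHECK, GOAL and SINK. The last two are absorbing. The reward is $1$ at GOAL and $0$ elsewhere. Unused states lead to SINK.

Each stage is an $A$-ary tree on $n=\lfloor(S-3)/d\rfloor$ states, filled in breadth-first order. Of its $nA$ state-action pairs, $n-1$ move deterministically to a child, in the same way in all contexts. We call the others *choices*. Their number is
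$$B=n(A-1)+1\ge \frac{SA}{4d}.$$
After a choice, the agent either falls to SINK or *passes* to the root of the next stage. Passing stage $d$ leads to CHECK. A stage takes at most $2\lceil\log_AS\rceil$ steps.

**Roles.** An instance $\mathcal M_z$ is indexed by $z\in[B]^d$, where $z_t$ is the correct choice at stage $t$. For each $l=0,\dots,k$ there is a family of $d+1$ roles:

- a *leader*, of mass $u_l$;
- *substitutes* numbered $1,\dots,d$, each of mass $|\lambda_l|/d$.

At stage $t$, the members of family $l$ behave as follows.

| Role | Correct choice | Wrong choice |
|---|---|---|
| Leader, and substitutes $1,\dots,t-1$ | pass with probability $\alpha_l$ | pass |
| Substitute $t$ | pass | fall to SINK |
| Substitutes $t+1,\dots,d$ | pass | pass |

At CHECK the action is ignored. If $\lambda_l>0$, the leader moves to GOAL and the substitutes move to SINK. If $\lambda_l<0$, the substitutes move to GOAL and the leader moves to SINK.

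**Equal weights.** Assign a role of mass $v$ to $n_v=\lceil vM/8\rceil$ contexts. Each of them starts at the root of stage 1 with probability $vM/(8n_v)$, and otherwise at SINK. This uses at most $ZM/8+(k+1)(d+1)\le M$ contexts. The remaining contexts start at SINK. With weights $1/M$, an episode therefore starts at stage 1 in a given role of mass $v$ with probability exactly $v/8$.

**Lemma A.2.** *Fix any sequence of choices.*

1. *The probability of falling to SINK at stage $t$ is $\sum_l|\lambda_l|/(8d)$, for every $t$.*
2. *If exactly $x$ choices are correct, the probability of reaching GOAL is a number $g(x)$ that depends only on $x$. It satisfies*
$$g(0)=g(1)=\dots=g(k)\le k^2/d,\qquad g(d)>1/13.$$

*Proof.* We claim that after stage $t$, the leader and substitutes $1,\dots,t$ of family $l$ have total surviving mass $u_l$. This is true for $t=0$.

Suppose it is true after stage $t-1$. A wrong choice at stage $t$ removes only substitute $t$. A correct choice removes mass $(1-\alpha_l)u_l=|\lambda_l|/d$, and substitute $t$ replaces exactly this mass. In both cases the claim persists, and the family loses mass $|\lambda_l|/d$. This proves part 1.

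At CHECK, the leader has surviving mass $u_l\alpha_l^x$. By the claim, the substitutes have $u_l(1-\alpha_l^x)$. Thus
$$8g(x)=\sum_{\lambda_l>0}u_l\alpha_l^x+\sum_{\lambda_l<0}u_l(1-\alpha_l^x)
=\sum_{\lambda_l>0}u_l-\frac1d\sum_{j=0}^{x-1}\sum_{l=0}^k\lambda_l\alpha_l^j .$$
By (1), the double sum vanishes for $x\le k$. The remaining sum excludes $l=0$, so it is at most $8k^2/d$. For $x=d$, family $0$ alone gives $8g(d)\ge1-(1-1/d)^d\ge1-1/e>8/13$. ∎

### A.3 Proof of Theorem 3.1

Take $d=1000k^2$ and $C=10^9$. The policy that chooses $z$ reaches GOAL within $2d\lceil\log_AS\rceil+1\le H/2$ steps with probability greater than $1/13$. Hence $V^*_{\mathcal M_z}\ge H/26$ for every $z$.

Define a reference MDP $\mathcal M_0$ on the same trees. Let $p_t=(Z-t\sum_l|\lambda_l|/d)/8$. This MDP starts at stage 1 with probability $p_0$. It passes stage $t$ with probability $p_t/p_{t-1}$, whatever the choice. From CHECK it moves to GOAL with probability $g(0)/p_d$. All remaining probability goes to SINK. Every policy reaches GOAL in $\mathcal M_0$ with probability $g(0)\le1/1000$.

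Call a trajectory *$z$-revealing* if it reaches CHECK after more than $k$ choices that agree with $z$. By Lemma A.2, every other trajectory has the same probability in $\mathcal M_z$ and $\mathcal M_0$, under every policy.

Run the algorithm, and then run $\hat\pi$ for one extra episode. Let $E_z$ be the event that none of these $K+1$ episodes is $z$-revealing and the last one misses GOAL. Every interaction in $E_z$ has the same likelihood in the two environments. Therefore $\Pr_{\mathcal M_z}(E_z)=\Pr_{\mathcal M_0}(E_z)$.

Now draw $z$ uniformly. In $\mathcal M_0$ the interaction is independent of $z$, so each episode is $z$-revealing with probability at most
$$p:=\binom d{k+1}B^{-(k+1)}\le\Big(\frac{4ed^2}{kSA}\Big)^{k+1}.\tag{2}$$
Put $X=SA/(Ck^3)$. The hypothesis $1\le K\le X^k$ gives $X\ge1$ and
$$(K+1)p\le2X^k\Big(\frac{4e\cdot10^6}{CX}\Big)^{k+1}\le\frac1{1000}.$$
Hence some $z$ has $\Pr_{\mathcal M_z}(E_z)\ge1-1/500$. For this $z$, the extra episode reaches GOAL with probability at most $1/500$. Its return is at most $H$, so $\mathbb E\,V^{\hat\pi}_{\mathcal M_z}\le H/500$. ∎

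### A.4 Proof of Corollary 3.2

Let $a=\lceil13\ln(2/\gamma)\rceil$ and $d=\lceil1000a/\gamma\rceil k^2$. Take $a$ copies of the construction with the same $z$. Each has $M_0=2(k+1)(d+1)$ contexts and $\lfloor S/a\rfloor-1$ states.

Give each copy an entry state, from which any action draws that copy's initial state. Start at the first entry state. For $i<a$, redirect every transition into the SINK of copy $i$ to the entry state of copy $i+1$. A context of the combined LMDP is a uniform element of $[M_0]^a$, whose $i$th coordinate controls copy $i$. For large $C_\gamma$, we have $M_0^a\le(C_\gamma k)^{C_\gamma}$.

The coordinates are independent, so trajectory likelihoods factor over the copies. Choosing $z$ in every copy reaches a GOAL with probability at least $1-(12/13)^a\ge1-\gamma/2$. For large $C_\gamma$ this takes at most $\gamma H/2$ steps, so $V^*\ge(1-\gamma)H$.

Chain $a$ copies of $\mathcal M_0$ in the same way. There, a GOAL is reached with probability at most $ak^2/d\le\gamma/2$. The likelihoods in the two chains agree unless the passage through some copy is $z$-revealing. There are at most $a(K+1)$ passages, and (2) holds with $S/(2a)$ in place of $S$. For large $C_\gamma$, the union bound over the passages is at most $\gamma/2$. The argument of Appendix A.3 then gives $\mathbb E\,V^{\hat\pi}\le\gamma H$ for some $z$. ∎

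## Appendix B: The Upper Bound

Until Appendix B.4, assume $H\ge4S$. All LMDPs have $M$ contexts, possibly with zero weights. Set
$$L=\lceil H/4\rceil,\qquad Q=2S+4,\qquad\Lambda=S(2AH)^S,\qquad G=\sqrt{M\Lambda}.$$

### B.1 A Seminorm That Can Be Measured

A *combination* is a formal sum $f=\sum_\sigma f_\sigma\sigma$ of paths of a single type, with real coefficients. Concatenation extends bilinearly to combinations. The value of $f$ in context $m$ is $f(m)=\sum_\sigma f_\sigma P_m(\sigma)$, so $(fg)(m)=f(m)g(m)$.

A *random walk* draws $j$ uniformly from $\{0,\dots,S-1\}$ and plays $j$ uniform actions. Let $c_m(x,y)$ be the probability that it leads from $x$ to $y$ in context $m$, and let $c_m(y)=\sum_x\nu_m(x)c_m(x,y)$. For $f$ of type $(s,s',t)$, define
$$\|f\|_{\mathcal M}^2=\sum_mw_m\,c_m(s)\,c_m(s',s)\,f(m)^2 .$$

**Lemma B.1.** *In context $m$, any policy started at $x$ is at $y$ after $t\le2H$ steps with probability at most $\Lambda c_m(x,y)$.*

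*Proof.* Erasing loops shows that every path from $x$ to $y$ contains, as a subsequence of its edges, a path $\omega$ from $x$ to $y$ with no repeated state. Such a path has fewer than $S$ edges, so there are at most $(2H)^S$ choices for their times. Given any past, an edge $e$ is taken with probability at most $P_m(e)$. The probability in question is therefore at most $(2H)^S\sum_\omega P_m(\omega)$. On the other hand, $c_m(x,y)\ge S^{-1}A^{-S}\sum_\omega P_m(\omega)$. ∎

**Lemma B.2.** *Let $f$ be a combination of paths from $s$ to $x$. For every $\pi$ and $t\le H$,*
$$\sum_{\sigma\text{ from }x,\ \text{length }t}\pi(\sigma)\,\|f\sigma\|_{\mathcal M}\le G\|f\|_{\mathcal M}.$$

*Proof.* Let $y_\sigma$ be the last state of $\sigma$. Bounding an $\ell_2$ norm by an $\ell_1$ norm shows that the left side is at most
$$\sum_m\sqrt{w_mc_m(s)}\,|f(m)|\sum_\sigma\pi(\sigma)P_m(\sigma)\sqrt{c_m(y_\sigma,s)}.$$
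By Jensen's inequality, the inner sum is at most the square root of the probability that $\pi$, followed by a random walk, leads from $x$ to $s$. Lemma B.1 bounds this probability by $\Lambda c_m(x,s)$. Cauchy–Schwarz over $m$ finishes the proof. ∎

A *library* is a list of policies $\pi^1,\dots,\pi^n$, where $\pi^1$ is uniform. Put $\psi(\sigma)=\frac1n\sum_i\pi^i(\sigma)>0$.

A *run* of length $t\ge1$ draws a library policy uniformly, starts it afresh at the current state for $t-1$ steps, and then plays one uniform action. It gives a path $\sigma e$ the action weight $\psi_+(\sigma e)=\psi(\sigma)/A$. Define
$$|f|=\max_\sigma\frac{|f_\sigma|}{\psi(\sigma)},\qquad|f|_+=\max_\sigma\frac{|f_\sigma|}{\psi_+(\sigma)}.$$
Then $|f|_+\le A|f|$, and $|fe|_+=A|f|$ for any edge $e$ that extends $f$.

An *experiment* plays at most $Q$ independent runs of prescribed lengths in succession, from the start of an episode. The total length is at most $H$, and the outcome is the resulting path. There are at most $(H+1)^Q$ experiments. Two LMDPs are *$\zeta$-close* if their outcome laws are within $\zeta$ in $\ell_1$ for every experiment.

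**Lemma B.3.** *Let $\hat{\mathcal M}$ and $\mathcal M^*$ be $\zeta$-close.*

1. *Suppose $f_1\cdots f_q$ starts at $s$, has $q\le Q$ factors of positive length, and has total length at most $H$. Then the values of $\sum_mw_m\nu_m(s)\prod_hf_h(m)$ in the two models differ by at most $\zeta\prod_h|f_h|_+$.*
2. *If $f$ has length between $1$ and $L$, then $\big|\|f\|_{\hat{\mathcal M}}-\|f\|_{\mathcal M^*}\big|\le|f|_+\sqrt\zeta$.*

*Proof.* For part 1, use the experiment whose run lengths are those of the $f_h$. Write its outcome as $\sigma_1\cdots\sigma_q$. The quantity is the expectation of $\prod_h(f_h)_{\sigma_h}/\psi_+(\sigma_h)$, where coefficients of paths of the wrong type are zero. This function is bounded in absolute value by $\prod_h|f_h|_+$.

For part 2, let $f$ have type $(s,s',t)$. Play a random walk, a run $\sigma$ of length $t$, another random walk, and another run $\sigma'$ of length $t$. A uniform action is a run of length one. So this is a mixture of experiments with at most $2S$ runs and total length at most $2S-2+2L\le H$.

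In context $m$, the expectation of $f_\sigma f_{\sigma'}/(\psi_+(\sigma)\psi_+(\sigma'))$ is $c_m(s)f(m)c_m(s',s)f(m)$. The squared seminorms thus differ by at most $\zeta|f|_+^2$. Finally, $|u-v|^2\le|u^2-v^2|$ for $u,v\ge0$. ∎

An *approximation* $b$ assigns to each path $\sigma$ of length at most $L$ a combination $b(\sigma)$ of the same type, with $b(\sigma)=\sigma$ for empty paths. Its *residuals* are
$$\rho(\sigma e)=b(\sigma)e-b(\sigma e).$$
For $\sigma$ of length $t\le L$, telescoping gives
$$\sigma=b(\sigma)+\sum_{i=1}^{t}\rho(\sigma_{\le i})\,\sigma_{>i}.\tag{3}$$
We call $b$ *$(D,\delta)$-good for $(\pi,\mathcal M)$* if, for all $s$ and $0\le t\le L$,
$$\pi_{s,t}\big[|b(\sigma)|\big]\le D,\qquad\pi_{s,t}\big[\|\sigma-b(\sigma)\|_{\mathcal M}\big]\le\delta.$$

**Lemma B.4.** *Suppose two models are $\zeta$-close, and $b$ is $(D,\delta)$-good for $\pi$ and one of them. Then for each of the two models $\mathcal M$, all $s$, and $1\le t\le L$,*
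$$\pi_{s,t}\big[|\rho|_+\big]\le3SAD,\qquad\pi_{s,t}\big[\|\rho\|_{\mathcal M}\big]\le2G\delta+3SAD\sqrt\zeta.$$

*Proof.* We have $|\rho(\sigma e)|_+\le A|b(\sigma)|+A|b(\sigma e)|$ and $\sum_e\pi(\sigma e)=2S\pi(\sigma)$. This gives the first bound.

Next write $\rho(\sigma e)=(b(\sigma)-\sigma)e+(\sigma e-b(\sigma e))$. In the model for which $b$ is good, Lemma B.2 gives $\pi_{s,t}[\|\rho\|]\le G\delta+\delta$. Lemma B.3(2) and the first bound transfer this to the other model. ∎

### B.2 The Algorithm and Its Termination

Given $\zeta\in(0,1/2)$, set
$$J=1+S^2HM\lceil\log_2(M/\zeta)\rceil,\qquad D=2MSJ,\qquad\delta=5SAHG^2D\sqrt\zeta .$$

**Algorithm 1.** Start with the library that contains only the uniform policy. Repeat the following for at most $J$ rounds.

1. Fit an LMDP $\hat{\mathcal M}$ that is $\zeta$-close to $\mathcal M^*$ for the current library, as described in Appendix B.4.
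2. For each path $\sigma$ of length between $1$ and $L$, define
$$\Phi(\sigma)=\min_f\Big\{\frac{|f|}D+\frac{\|\sigma-f\|_{\hat{\mathcal M}}}\delta\Big\},$$
where $f$ ranges over combinations of the type of $\sigma$.
3. If $\pi_{s,t}[\Phi]>2$ for some $\pi$, $s$ and $1\le t\le L$, add $\pi$ to the library. Otherwise return $\hat{\mathcal M}$.

**Lemma B.5.** *If every fit in step 1 succeeds, the algorithm returns a model within $J$ rounds.*

*Proof.* For each type of length between $1$ and $L$, consider the following vectors in $\mathbb R^M$:

- the standard basis vectors multiplied by $\sqrt\zeta$;
- the vectors $(f(m))_{m\le M}$ in the true model, where $f$ has this type and some library policy $\pi^i$ satisfies $|f_\sigma|\le\pi^i(\sigma)$ for all $\sigma$.

They form a compact subset of $[-1,1]^M$. Choose $v_1,\dots,v_M$ among them with the largest absolute determinant. This maximum lies between $\zeta^{M/2}$ and $M^{M/2}$, and it never decreases as the library grows. Over all types, it can double at most $J-1$ times. It therefore suffices to show that, while the library has at most $J$ policies, each added policy $\pi$ doubles it for some type.

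For each path, write $(P_m(\sigma))_m=\sum_j\xi_j(\sigma)v_j$ in the basis chosen for its type. Suppose $\sum_\sigma\pi(\sigma)|\xi_j(\sigma)|>2$ for some type and some $j$, where the sum is over paths of that type. Adding $\pi$ makes the combination $\sum_\sigma\pi(\sigma)\operatorname{sign}(\xi_j(\sigma))\,\sigma$ available. Its vector has $j$th coordinate greater than $2$ in this basis. Substituting it for $v_j$ doubles the determinant.

Suppose instead that all these sums are at most $2$. Let $f_j$ be a combination that produces $v_j$ as in the second item above, or $f_j=0$ if $v_j$ is a scaled basis vector. Put $b(\sigma)=\sum_j\xi_j(\sigma)f_j$. Since $|f_j|\le J$,
$$|b(\sigma)|\le J\sum_j|\xi_j(\sigma)|,\qquad\|\sigma-b(\sigma)\|_{\mathcal M^*}\le\sqrt\zeta\sum_j|\xi_j(\sigma)|.$$
Summing over $j$ and the last state shows that $b$ is $(D,D\sqrt\zeta)$-good for $(\pi,\mathcal M^*)$.

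Lemma B.4 gives $\pi_{s,t}[\|\rho\|_{\hat{\mathcal M}}]\le5SAGD\sqrt\zeta$. Now use (3), and apply Lemma B.2 to the continuation of $\pi$ after each prefix. This yields
$$\pi_{s,t}\big[\|\sigma-b(\sigma)\|_{\hat{\mathcal M}}\big]\le HG\cdot5SAGD\sqrt\zeta=\delta.$$
Hence $\pi_{s,t}[\Phi]\le2$ for all $s$ and $t$, so $\pi$ would not have been added. ∎

### B.3 Accuracy of the Returned Model

**Lemma B.6.** *If the returned model is $\zeta$-close to $\mathcal M^*$, then for every $\pi$,*
$$\|\mathbb P^\pi_{\hat{\mathcal M}}-\mathbb P^\pi_{\mathcal M^*}\|_1\le\big(MSAH\log(e/\zeta)\big)^{O(S)}\,\zeta.$$

*Proof.* Let $b(\sigma)$ attain the minimum in $\Phi(\sigma)$. By the stopping rule, $b$ is $(2D,2\delta)$-good for $\hat{\mathcal M}$ and every policy. Put $W=6SAD$. By Lemma B.4, for both models, every $\pi$ and $s$, and $1\le t\le L$,
$$\pi_{s,t}\big[|b|_+\big]\le W,\qquad\pi_{s,t}\big[|\rho|_+\big]\le W,\qquad\pi_{s,t}\big[\|\rho\|_{\mathcal M}\big]\le5G\delta.\tag{4}$$
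The continuation of a policy after a fixed prefix is again a policy. Consequently, the bounds in (4) multiply over consecutive segments of fixed lengths, as one sees by summing over the last segment first.

*Expansion.* Let $\tau$ be a trajectory of length $H$. Apply (3) to its first $L$ edges. Each resulting term is one factor, of the form $b(\cdot)$ or $\rho(\cdot)$, followed by an unexpanded remainder of $\tau$. In each term, repeat this on the first $L$ edges of the remainder, or on all of it if it is shorter. Stop when the remainder is empty or the term has $2S$ residuals.

Since $4L\ge H$, a term has at most four factors $b(\cdot)$. Thus $\tau$ is a sum of at most $(H+1)^Q$ terms
$$f_1\cdots f_q\,\tau',\qquad q\le Q,$$
where $f_h$ is $b$ or $\rho$ applied to the $h$th segment of $\tau$. The *pattern* of a term is its list of segment lengths and of choices between $b$ and $\rho$. The set of patterns does not depend on $\tau$.

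We have $\mathbb P^\pi_{\mathcal M}(\tau)=\pi(\tau)\sum_mw_m\nu_m(s_1)P_m(\tau)$. By the triangle inequality, we may bound the contribution of each pattern to the $\ell_1$ distance separately.

*Patterns with an empty remainder.* Apply Lemma B.3(1), then (4), and sum over $s_1$. The contribution is at most $SW^Q\zeta$.

*Other patterns.* These have $2S$ residuals. We bound their absolute contribution in each model $\mathcal M$ separately. In every context, the probabilities of the possible remainders $\tau'$ sum to one. It remains to bound
$$U=\sum_mw_m\nu_m(s_1)\prod_{h\le q}|f_h(m)|$$
and to sum it, with policy weights, over the expanded prefix.

Consider the first states of the $2S$ residuals together with the last state of $f_q$. Three of these $2S+1$ states equal a common state $x$. So there are indices $i<j\le l\le q$ such that $f_i$ and $f_j$ are residuals starting at $x$, and $f_l$ ends at $x$. Let $y_i$ and $y_j$ be the last states of $f_i$ and $f_j$.

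Let $p_h(m)$ be the probability that a run with the length of $f_h$ leads from the first state of $f_h$ to its last state. Then $|f_h(m)|\le|f_h|_+\,p_h(m)$. Applying Lemma B.1 to successive runs gives
$$\nu_m(s_1)\prod_{h<i}p_h(m)\le\Lambda c_m(x),$$
$$\prod_{i<h<j}p_h(m)\le\Lambda c_m(y_i,x),\qquad\prod_{j<h\le l}p_h(m)\le\Lambda c_m(y_j,x).$$
Empty products are covered by the case $t=0$ of that lemma. For $h>l$ we use $p_h(m)\le1$. Since $c\le\sqrt c$ on $[0,1]$, Cauchy–Schwarz over $m$ gives
$$U\le\Lambda^3\,\|f_i\|_{\mathcal M}\,\|f_j\|_{\mathcal M}\prod_{h\ne i,j}|f_h|_+.$$

The pair $(i,j)$ depends on the trajectory, so we sum this bound over all pairs of residual positions. By (4), the two models together contribute at most $2SQ^2\Lambda^3(5G\delta)^2W^Q$.

*Total.* Adding over patterns,
$$\|\mathbb P^\pi_{\hat{\mathcal M}}-\mathbb P^\pi_{\mathcal M^*}\|_1\le S\big((H+1)W\big)^Q\big(\zeta+50Q^2\Lambda^3G^2\delta^2\big).$$
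Here $G^2\delta^2=25(SAHD)^2M^3\Lambda^3\zeta$. Also $Q=O(S)$, and $D$ and $W$ are polynomial in $M,S,A,H$ and $\log(e/\zeta)$. The claim follows. ∎

### B.4 Proof of Theorem 3.3

We use the minimum distance estimate [12, Theorem 6.3], combined with Hoeffding's inequality. Let $\mathcal F$ be a finite class of laws. From $O(\kappa^{-2}\log(2|\mathcal F|/\eta'))$ independent samples of a law $p$, it returns $\hat p\in\mathcal F$ such that, with probability at least $1-\eta'$,
$$\|\hat p-p\|_1\le3\min_{p'\in\mathcal F}\|p'-p\|_1+\kappa.$$

Round each probability vector that defines an LMDP to a grid, within $\kappa/(2H+2)$ in $\ell_1$. By a step-by-step coupling, this changes the trajectory law of every policy by at most $\kappa$. The rounded LMDPs form a class of log-size $O(MS^2A\log(MSH/\kappa))$.

Suppose first that $H\ge4S$. To implement step 1, draw an experiment uniformly in each of a fresh batch of episodes. Estimate the joint law of the experiment and its outcome over the rounded class, with
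$$\kappa=\frac{\zeta}{4(H+1)^Q},\qquad\eta'=\frac\eta J.$$
The joint error is at most $4\kappa$, so the error in each experiment is at most $\zeta$. All fits succeed with probability at least $1-\eta$. The total number of episodes is
$$\big(MSAH\log(e/\zeta)\big)^{O(S)}\,\zeta^{-2}\log(1/\eta).$$

Let $Y=MSAH\log(e/\epsilon)\ge2$ and $\zeta=\epsilon Y^{-C_1S}$. Then $\log(e/\zeta)\le2C_1Y^2$. For a large enough absolute constant $C_1$, the bound of Lemma B.6 is at most $\epsilon/H$. Lemma B.5 shows that a model is returned, and the episode count has the stated form.

Now suppose $H<4S$. Estimate the trajectory law of the uniform policy over the rounded class, to accuracy $\epsilon/(HA^H)$. Every $\pi(\tau)$ is at most $A^H$ times the uniform action weight, so the error under every policy is at most $\epsilon/H$. For any $H$, this takes $A^{2H}\,\mathrm{poly}(M,S,A,H,\log(e/\epsilon))\,\epsilon^{-2}\log(1/\eta)$ episodes. When $H<4S$, this is within the stated bound.

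In both cases, the value of every policy differs between $\hat{\mathcal M}$ and $\mathcal M^*$ by at most $\epsilon/2$, because returns lie in $[0,H]$. An optimal policy of $\hat{\mathcal M}$ is therefore $\epsilon$-optimal for $\mathcal M^*$. ∎
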